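# A short proof of Argyros's convergence theorem for Newton-like methods, with corrected error bounds

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Argyros's convergence and uniqueness theorem for Newton-like methods with a $w,A$-regularly continuous derivative. Its error bounds are false as printed. We prove them under the same hypotheses after three corrections, none of which can be omitted, and show that the corrected upper bounds are attained for a linear modulus.

## 1. Introduction

Let $E_1,E_2$ be nonzero Banach spaces, let $E_3\subset E_1$ be convex, and let $F\colon E_3\to E_2$. We study the solution of

$$F(x)=0 \tag{1}$$

by the iteration

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n\ge 0, \tag{2}$$

where $A(x)\in L(E_1,E_2)$. The choice $A=F'$ is Newton's method, and a constant $A$ gives the chord method.

Galperin and Waksman [5] analysed Newton's method under a regular continuity condition on $F'$, and Argyros [1] carried their approach over to (2). The proof in [1] leaves two of its parts to arguments in [5]. A related theorem of Tanyhina [9], for Newton's method with a nondifferentiable term, is proved through four lemmas. We know of no later proof or correction of the theorem in [1].

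Our proof rests on two observations. First, the convergence condition of [1] is a contraction condition, so the majorising sequence is bounded by a geometric series. Second, one constant lower bound for $\|F'\|$ and $\|A\|$ on a ball is enough, so these norms need not be followed along each step. No result of [1] or [5] is used.

The other ingredients are known. Majorising sequences go back to Kantorovich [7]; for (2) see [2, 3, 8]. Expressing regular continuity through increments of a concave function belongs to the approach of [5]; see [9, Section 2]. Choosing a radius that makes the steps decrease geometrically is a device used, for example, by Hernández and Rubio [6].

**We do not prove the theorem of [1] word for word, because it is false.** Its assertions on the function $B$, the scalar sequence, invertibility, convergence and uniqueness are proved as they stand. Its error bounds, and the ball $U(x_0,t^*)$ said to contain the iterates, need the corrections (a)–(c) listed before the theorem below. Its convergence condition is sharp only in a weak sense, described in part (7). Counterexamples follow the proof.

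When $A(x_0)$ is invertible, we translate the variable and replace $F,A$ by $A(x_0)^{-1}F$, $A(x_0)^{-1}A$. This changes neither the method nor the hypotheses of [1], so we assume throughout that

$$x_0=0,\qquad A(x_0)=I. \tag{3}$$

## 2. Convergence Results

Let $w,w_0\colon[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w(0)=w_0(0)=0$ and $w$ concave. Write $w^{-1}(h)$ for the least root of $w(t)=h$; as in [1], it is understood to exist wherever it is written. Write $U(R)=\{x\in E_1:\|x\|\le R\}$. The smoothness conditions of [1] are

$$\|A(x)-I\|\le w_0(\|x\|) \tag{4}$$

and the $w,A$-regular continuity of $F'$:

$$w^{-1}\big(H+\|F'(z)-A(x)\|\big)-w^{-1}(H)\le\|x\|+\|z-x\|, \tag{5}$$

where $H=\min\{\|F'(x)\|,\|A(z)\|\}$.

For $u,s\ge0$ put $\Delta(u,s)=w(u+s)-w(u)$. This is nonnegative, nondecreasing in $s$ and, by concavity, nonincreasing in $u$. For $a,c,d\ge0$ and real $a',b$ define

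$$B(a,a',b,c,d)=\int_0^d\Delta\big(\min\{a,\max\{a'-t,\;b+t,\;0\}\},\;c+t\big)\,dt .$$

The maximum is written in [1] as $(a'-\min\{t,s-t\})^+$. The letter $s$ is not defined there; we take it to be the difference $a'-b$ listed among that paper's constants. Put

$$a(R)=w^{-1}(1-w_0(R)),\qquad a'(R)=w^{-1}(1-w_0(R)-w(R)),$$

$$B_R(c,d)=B\big(a(R),a'(R),a'(R)-d,c,d\big),\qquad D(r)=\alpha+\frac{B_r(r,r)}{1-w_0(r)} .$$

Thus $D$ is the function so named in [1]. Define $t_0=0$, $t_1=\alpha$ and

$$t_{n+2}=t_{n+1}+\frac{B_{t_{n+1}}(t_n,\;t_{n+1}-t_n)}{1-w_0(t_{n+1})},\qquad n\ge0 .$$

Finally, let

$$P(x,y)=B_{\max\{\|x\|,\|y\|\}}(\|x\|,\|y-x\|),\qquad W(x,y)=\int_0^1w\big((1-\theta)\|x\|+\theta\|y\|\big)\,d\theta .$$

The formulas printed in [1] differ from ours in three ways.

- **(a)** The recurrence has $w_0(t_n)$ in place of $w_0(t_{n+1})$.
- **(b)** The recurrence and the estimates (9), (10) below use $B_d(c,d)$. That is, the step length stands where we have the radius of a ball containing the step. This makes no difference when $w$ is linear.
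- **(c)** Estimate (9) has $w_0(\|x^*\|)$ in place of $W(x_n,x^*)$.

We denote the printed sequence by $\{\tau_n\}$. Also, [1] appears to impose $D(r)\le r$ on all of $(0,r^*]$, which is impossible since $D\ge\alpha$. We impose it at $r^*$ only, and we do not need $r^*$ to be minimal.

**THEOREM.** *With the normalisation (3), assume:*

(i) *$\|F(x_0)\|\le\alpha$, where $\alpha>0$.*

(ii) *There is $r^*>0$ with $w_0(r^*)<1$ such that*

$$D(r^*)\le r^*\quad\text{and}\quad w_0(r^*)+w(r^*)\le1. \tag{6}$$

(iii) *$U=U(r^*)\subset E_3$.*

(iv) *$F$ is Fréchet differentiable on $U$, and (4), (5) hold for all $x,z\in U$.*

*Then:*

(1) *$B$ is nonincreasing in its first three arguments and nondecreasing in the last two.*

(2) *$\{t_n\}$ is nondecreasing and has a limit $t^*\le r^*$. The same is true of $\{\tau_n\}$.*

(3) *$A(x)$ is invertible for every $x\in U$.*

(4) *The iterates (2) exist, lie in $U(t^*)$ and converge to a zero $x^*$ of $F$.*

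(5) *$F$ has no other zero in $U$.*

(6) *For $n\ge0$ (in (9), for $n\ge1$),*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n, \tag{7}$$

$$\|x_n-x^*\|\le t^*-t_n, \tag{8}$$

$$\|x_n-x^*\|\le\frac{P(x_{n-1},x_n)}{1-W(x_n,x^*)}, \tag{9}$$

$$\|x_{n+1}-x_n\|\le\|x_n-x^*\|+\frac{P(x_n,x^*)}{1-w_0(\|x_n\|)}. \tag{10}$$

(7) *There are data satisfying (i)–(iv), with $w$ linear, for which (7)–(9) are equalities for every $n$. There is no $\lambda>1$ for which the theorem remains true with $D(r^*)\le\lambda r^*$ in place of $D(r^*)\le r^*$.*

PROOF: (1) The first argument of $\Delta$ in the integrand is nondecreasing in $a,a',b$. The claim follows from the monotonicity and nonnegativity of $\Delta$.

(2) Since $a'(R)\le a(R)$, the substitution $t=\theta d$ gives

$$B_R(c,d)=d\int_0^1\Delta\Big(\big(a'(R)-d\min\{\theta,1-\theta\}\big)^+,\;c+\theta d\Big)\,d\theta. \tag{11}$$

As $a'(R)$ is nonincreasing, the integrand is nondecreasing in each of $R,c,d$. Hence so is $B_R(c,d)$, and $B_R(c,d)\le (d/r^*)B_{r^*}(r^*,r^*)$ whenever $R,c,d\le r^*$. With $\kappa=1-\alpha/r^*\in[0,1)$, condition (6) therefore yields

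$$0\le\frac{B_R(c,d)}{1-w_0(R')}\le\kappa d\qquad\text{for all }R,R',c,d\in[0,r^*]. \tag{12}$$

Suppose $0\le t_{k+1}-t_k\le\alpha\kappa^k$ for $k\le n$, as is true for $n=0$. Then $t_{n+1}\le\alpha/(1-\kappa)=r^*$, and (12) gives the same inequalities for $k=n+1$. This proves the claim for $\{t_n\}$. The argument applies unchanged if either or both of (a), (b) are adopted.

(3) By (4) and Banach's lemma, $A(x)$ is invertible on $U$ and

$$\|A(x)^{-1}\|\le\frac1{1-w_0(\|x\|)}. \tag{13}$$

(4)–(6) Let $x,z\in U(R)$, where $R\le r^*$. In (5), move $w^{-1}(H)$ to the right and apply $w$. This gives

$$\|F'(z)-A(x)\|\le\Delta\big(w^{-1}(H),\;\|x\|+\|z-x\|\big). \tag{14}$$

Taking $x=0$ and using $\Delta(u,s)\le\Delta(0,s)=w(s)$, we get

$$\|F'(z)-I\|\le w(\|z\|). \tag{15}$$

By (4) and (15), both $\|A\|$ and $\|F'\|$ are at least $1-w_0(R)-w(R)$ throughout $U(R)$. So $w^{-1}(H)\ge a'(R)$, and (14) remains true with $a'(R)$ in place of $w^{-1}(H)$.

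We use the mean value inequality [4, (8.5.1)]: if $f$ is differentiable on $[0,1]$ and $\|f'\|\le\varphi$ with $\varphi$ continuous, then $\|f(1)-f(0)\|\le\int_0^1\varphi$. For $x,y\in U$, put $d=\|y-x\|$ and $R=\max\{\|x\|,\|y\|\}$. Applied to $f(\theta)=F(x+\theta(y-x))-\theta A(x)(y-x)$, the inequality gives

$$\|F(y)-F(x)-A(x)(y-x)\|\le d\int_0^1\Delta\big(a'(R),\|x\|+\theta d\big)\,d\theta\le P(x,y), \tag{16}$$

the last step by (11). With $I$ in place of $A(x)$ and (15) in place of (14), it gives $\|F(y)-F(x)-(y-x)\|\le W(x,y)\,d$. Hence

$$\big(1-W(x,y)\big)\|y-x\|\le\|F(y)-F(x)\|. \tag{17}$$

Here $W(x,y)\le w(r^*)<1$. Indeed, $w(r^*)=1$ would give $a'(r^*)=0$ and then $B_{r^*}(r^*,r^*)\ge r^*$, contrary to (6).

Estimate (7) holds for $n=0$ by (i). Suppose it holds up to $n$. Then $\|x_n\|\le t_n$ and $\|x_{n+1}\|\le t_{n+1}\le r^*$, so $x_{n+2}$ is defined. Since $F(x_n)+A(x_n)(x_{n+1}-x_n)=0$, (16) and the monotonicity of $B_R(c,d)$ give

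$$\|F(x_{n+1})\|\le P(x_n,x_{n+1})\le B_{t_{n+1}}(t_n,t_{n+1}-t_n)=\big(1-w_0(t_{n+1})\big)(t_{n+2}-t_{n+1}). \tag{18}$$

By (13), estimate (7) holds for $n+1$.

Thus $\{x_n\}$ is a Cauchy sequence in $U(t^*)$, and its limit $x^*$ satisfies (8). By (18) and continuity, $F(x^*)=0$. Inequality (17) shows that $F$ is injective on $U$, which proves uniqueness. Applied to $x_n,x^*$ and combined with the first inequality in (18), it also gives (9). Finally,

$$x_{n+1}-x^*=A(x_n)^{-1}\big[F(x^*)-F(x_n)-A(x_n)(x^*-x_n)\big],$$

so (10) follows from (13), (16) and the triangle inequality.

(7) On the real line take

$$F(x)=x-\tfrac12x^2-\alpha,\qquad A=1,\qquad w(t)=t,\qquad w_0(t)=(t-1)^+. \tag{19}$$

Condition (4) is trivial, and (5) reads $|z|\le|x|+|z-x|$. For $R,r\le1$ we have $B_R(c,d)=cd+d^2/2$ and $D(r)=\alpha+3r^2/2$. So (6) can be met exactly when $\alpha\le1/6$.

For such $\alpha$, the recurrence telescopes to $t_{n+1}=\alpha+t_n^2/2$. This is also the iteration (2), so $x_n=t_n$ and (7), (8) are equalities. So is (9), because

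$$P(x_{n-1},x_n)=t_{n+1}-t_n=F(x^*)-F(x_n)=(x^*-x_n)\Big(1-\frac{x_n+x^*}2\Big).$$

Given $\lambda>1$, the choice $r^*=\alpha$ satisfies $D(r^*)\le\lambda r^*$ for small $\alpha$. But every zero of $F$ satisfies $x=\alpha+x^2/2>\alpha$, so none lies in $U$. ∎

**The convergence condition.** As a restriction on $\alpha$, (6) is not best possible. The proof of parts (3)–(6) uses $D(r^*)\le r^*$ only through its consequences

$$w(r^*)<1\quad\text{and}\quad t_n\le r^*\ \text{ for all }n, \tag{20}$$

so (20) may be assumed instead. For the moduli in (19), condition (20) holds with $r^*=1-\sqrt{1-2\alpha}$ whenever $\alpha<1/2$, whereas (6) requires $\alpha\le1/6$. The constant $1/2$ is sharp, since the function in (19) has no zero for $\alpha>1/2$.

**None of the corrections can be omitted.** In example (19), where (a) and (b) have no effect, version (c) of (9) asserts $t^*-t_n\le t_{n+1}-t_n$. This is false, since $\{t_n\}$ is strictly increasing there.

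For (a) and (b), let $0<\alpha\le1/8$. Let $g$ be the continuous function that equals $x$ on $[0,\alpha]$, falls linearly to $0$ on $[\alpha,\alpha+\alpha^3]$, and vanishes elsewhere. Take

$$F(x)=x-\alpha-\int_0^xg,\qquad A=F'=1-g,\qquad w(t)=\min\Big\{t,\frac{1+t}2\Big\},\qquad w_0(t)=t .$$

Since $0\le g(x)\le|x|$, (4) holds. Both arguments of $w^{-1}$ in (5) lie in $[0,1]$, where $w^{-1}$ is the identity. So (5) follows from

$$|g(z)-g(x)|\le\max\{|x|,|z|\}\le|x|+|z-x|.$$

Also $\Delta(u,s)\le s$, so

$$B_R(c,d)\le cd+d^2/2. \tag{21}$$

Hence $D(2\alpha)\le\alpha+6\alpha^2/(1-2\alpha)\le2\alpha$. Thus (6) holds at $2\alpha$, and by continuity at a least $r^*\le2\alpha$. The iterates are

$$x_1=\alpha,\qquad x_2=\alpha+\frac{\alpha^2}{2(1-\alpha)},\qquad x_3=x^*=\alpha+\frac{\alpha^2+\alpha^4}2 .$$

With (a), inequality (21) gives $\tau_2-\tau_1\le\alpha^2/2<x_2-x_1$, whichever radius is used. So (7) fails for $n=1$.

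For (b), let $\alpha\to0$, so that

$$x_2-x^*=\alpha^3/2+O(\alpha^4). \tag{22}$$

For small $d$ we have $a'(d)=1-2d$, so the first argument of $\Delta$ in $B_d(c,d)$ is at least $1-3d$. Since $\Delta(1-3d,s)\le(s+3d)/2$,

$$B_d(\alpha,d)\le\tfrac12d(\alpha+4d)\le\alpha^3/4+O(\alpha^4)\qquad\text{whenever }d\le\alpha^2/2+O(\alpha^3). \tag{23}$$

All the denominators that occur, printed or corrected, are $1+O(\alpha)$. Comparing (22) with (23) shows that version (b) of (9) fails for $n=2$, and that version (b) of (10) fails for $n=1$.

By (23), $\tau_3-\tau_2\le\alpha^3/4+O(\alpha^4)$. By (21) and $\tau_n\le2\alpha$, each later increment is at most $3\alpha/(1-2\alpha)$ times the preceding one. The limit $\tau^*$ therefore satisfies

$$\tau^*-\tau_2\le\alpha^3/4+O(\alpha^4).$$

This bound persists if (a) is corrected and (b) is not. In either case (22) contradicts (7) and (8) for $n=2$. For the printed sequence we also have $x_2-\tau_2\ge\alpha^3/2$, so the iterate $x_2$ lies outside $U(\tau^*)$.
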